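# Instance-dependent Smoothness of Diffusion Models for Hidden Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent convergence guarantees for diffusion models adapt to a non-uniform Lipschitz constant $L$ of the score. This constant is logarithmic for a Gaussian mixture, where all coordinates share one hidden label, and for a product distribution, where they share nothing. We study it when the label evolves along the coordinates as a Markov chain with $H$ states. For every hidden Markov model with $d$ scalar observations, we prove $L\le (CH\log(dH))^{CH}$ at every noise level, with no mixing, stationarity or separation assumption. Conversely, for $3\le H\le c\log d$ we construct models with $L\gtrsim(c\log d/H)^{H-2}$. The worst case is therefore polylogarithmic in the dimension but exponential in the number of states. As a consequence, the randomized midpoint sampler needs only $\widetilde O(d^{1/3}\varepsilon^{-2/3})$ iterations for fixed $H$. We also show that a minor-closed class of graphs guarantees a polylogarithmic constant for all its binary graphical models exactly when it has bounded pathwidth.

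## 1 Introduction

A diffusion model generates data by removing Gaussian noise in small steps, guided by the scores of the noised target (Ho et al., 2020). The number of steps depends on how quickly these scores vary. A global Lipschitz constant measures this poorly, since it can be huge already for a mixture of two Gaussians.

Jiao and Li (2024) introduced a *non-uniform* Lipschitz constant $L$, which only compares a typical point with its neighbors. They obtained the iteration complexity $\widetilde O(\min\{d,d^{2/3}L^{1/3},d^{1/3}L\}\varepsilon^{-2/3})$. They also showed that $L$ is logarithmic in the number of components of a Gaussian mixture with a common isotropic covariance. Versions of $L$ now govern the analysis of DDPM (Jiao et al., 2025) and of high-accuracy samplers (Chen et al., 2026). Jiao et al. (2025) conjectured a polylogarithmic bound for every absolutely continuous target, but Gao and Jiao (2026) showed that the worst case is of order $d$. It therefore matters which structures keep $L$ small.

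In a mixture, one hidden label is drawn and then held fixed. In the standard model for sequence data, the label changes from one position to the next according to a Markov chain. A sequence of length $n$ with $H$ labels is then a mixture of $H^n$ components, and the mixture bound only gives a constant of order $n\log H$. This leads to our question: *does the score remain smooth when the label is allowed to move?*

### 1.1 Our contributions

Consider hidden Markov models with $H$ states and $d$ scalar observations, at failure probability $d^{-4}$. For large $d$ and $3\le H\le(\log d)^{0.99}$, we show that the worst-case constant is

$$L=(\log d)^{\Theta(H)}.$$

We compare this with earlier work below.

- **Comparison with known smooth classes.** Polylogarithmic bounds were known for spherical Gaussian mixtures, independent coordinates and log-concave targets (Jiao and Li, 2024; Jiao et al., 2025; Chen et al., 2026). Our targets may have exponentially many modes together with dependence at every distance. Their transition matrices may contain zeros and may change at every position. The lower bound shows that the logarithmic dependence on $H$ in the mixture example becomes exponential once the label moves.

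- **Comparison under general conditions.** Without smoothness, recent samplers use $\widetilde O(\sqrt d)$ score evaluations; see Gao and Jiao (2026, Section 1.2). This is nearly optimal with approximate scores (Xun and Price, 2026). For fixed $H$, our result reduces the dimension dependence to $d^{1/3}$, with the accuracy dependence and score-error assumption of Jiao and Li (2024).

- **Comparison of techniques.** Polylogarithmic bounds with exponent linear in the width are known for read-once branching programs (Brody and Verbin, 2010; Chattopadhyay et al., 2018), and they suggested our induction. There the observer has finite memory. Here only the source does, and the posterior ranges over a continuum. We induct on the approximate rank of the posterior transition kernels. We measure rank by exterior powers, which Atar and Zeitouni (1997) used to study filter stability. Lemma 5 adapts the Rayleigh-quotient computation of Klartag and Putterman (2021, Theorem 2.4), a relative of Poon's (1996) parabolic frequency; see also Chandrasekaran et al. (2026).

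**Organization.** Section 2 collects background, and Section 3 states the results. Section 4 proves the upper bound from several lemmas, and Section 5 discusses what remains open. The appendices prove the lemmas and the lower bound.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean or operator norm. The symbols $c$, $C$ and $\lesssim$ involve only universal constants.

### 2.1 Score-based diffusion models

**Forward process and scores.** For $X_0\sim p_{\mathsf{data}}$ on $\mathbb R^d$ and an independent $Z\sim\mathcal N(0,I_d)$, let

$$X_\tau=\sqrt{1-\tau}\,X_0+\sqrt\tau\,Z,\qquad s^\star_\tau=\nabla\log p_{X_\tau},\qquad 0<\tau<1 .$$

**Varying the noise level.** Let $(\xi,\psi)$ be a finitely supported pair consisting of a random vector and a scalar. Observe $V(t)=t\xi+B(t)$, where $B$ is an independent Brownian motion. The posterior given the path up to time $t$ depends only on $V(t)$. The filtering equation states that

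$$\mathrm d\,\mathbb E[\psi\mid V(t)]=\mathsf{Cov}(\xi,\psi\mid V(t))\cdot \mathrm d\overline B(t),\tag{1}$$

where $\overline B$ is a Brownian motion in the observation filtration. We also use the standard inequality for continuous local martingales,

$$\mathbb P\{\exists t:\ |M_t-M_0|\ge x,\ \langle M\rangle_t\le v\}\le 2e^{-x^2/(2v)}.\tag{2}$$

### 2.2 Sub-Gaussian posteriors

Let $\mathsf{sg}(\xi)$ be the least $K$ such that $\mathbb E e^{v\cdot(\xi-\mathbb E\xi)}\le e^{K\|v\|^2/2}$ for all $v$. In particular, $\|\mathsf{Cov}(\xi)\|\le\mathsf{sg}(\xi)$. We write $\mathsf{sg}(\xi\mid\cdot)$ for the same quantity under a conditional law. The following facts are proved in Appendix C.

**Lemma 1.**

(a) Under arbitrary dependence, $\mathsf{sg}(\xi+\xi')\le2\,\mathsf{sg}(\xi)+2\,\mathsf{sg}(\xi')$. A concatenation satisfies $\mathsf{sg}((\xi_1,\dots,\xi_m))\le\sum_i\mathsf{sg}(\xi_i)$.

(b) If the law of $\xi'$ is at most $A\ge2$ times the law of $\xi$, then $\mathsf{sg}(\xi')+\|\mathbb E\xi'-\mathbb E\xi\|^2\lesssim\mathsf{sg}(\xi)\log A$.

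(c) If $N\ge2$, $\ell\ge16\log N$ and $|\zeta|\le N^2$, then $\|\mathsf{Cov}(\xi,\zeta)\|\lesssim\sqrt{\ell\,\mathsf{sg}(\xi)}\,(\mathbb E|\zeta|+N^{-1})$.

(d) If $Y=U+Z$ and $\mathsf{sg}(U\mid Y=y)\le K$, then $\|\nabla\log p_Y(y')-\nabla\log p_Y(y)\|\le(1+2K)\|y'-y\|$ for every $y'$.

## 3 Main results

### 3.1 Assumptions

**Assumption 1.** Let $d=np$. The labels $S_1,\dots,S_n$ form a Markov chain on $[H]=\{1,\dots,H\}$, with arbitrary initial law and arbitrary position-dependent transitions. Given the labels, $U_1,\dots,U_n\in\mathbb R^p$ are independent, and the law of $U_i$ depends only on $(i,S_i)$. The target is

$$X_0=(U_1,\dots,U_n)+\sigma Z',$$

where $\sigma\ge0$ and $Z'\sim\mathcal N(0,I_d)$ is independent of the rest.

We measure the complexity of a single site by

$$\kappa=1+\max_i\min\{p,\ \log|\mathrm{supp}\,U_i|\}.$$

**Example 1 (Gaussian emissions).** If site $i$ emits $\mathcal N(\mu_{i,S_i},\sigma^2I_p)$, then $\kappa\le1+\log H$ for all means and all $p$. A constant chain gives the mixture model of Jiao and Li (2024).

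**Example 2 (Scalar emissions).** If $p=1$, then $\kappa\le2$ for arbitrary emission laws. The case $H=1$ gives all product distributions, and a constant chain gives all mixtures of $H$ product distributions.

**Definition 1.** For $0<\delta<1/2$, let $L(\delta)$ be the infimum of all $L$ such that, for every $\tau\in(0,1)$,

$$\mathbb P_{x\sim X_\tau}\big\{\tau\|s_\tau^\star(x')-s^\star_\tau(x)\|\le L\|x'-x\|\ \text{ for all }x'\in\mathbb R^d\big\}\ge1-\delta .$$

**Remark 1.** Jiao and Li (2024, Definition 2) restrict $x'$ to a ball around $x$ and take $\delta=c(T+d)^{-4}$, where $T$ is the iteration parameter. Jiao et al. (2025) only bound $\tau\|\nabla s^\star_\tau(x)\|$. Our upper bound holds for the strongest of these three notions, and our lower bound holds for the weakest.

### 3.2 Smoothness analysis

**Theorem 1.** Under Assumption 1,

$$L(\delta)\le\kappa\,\Big(CH\log\frac{dH}{\delta}\Big)^{25H}.$$

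The proof is given in Section 4. The next result, proved in Appendix B, shows that the exponent must be linear in $H$.

**Theorem 2.** Let $3\le H\le(\log d)/120$ and $\tau\in(0,1)$. There is a target satisfying Assumption 1, with $p=1$, $\sigma=0$ and coordinates in a two-point set, such that

$$\mathbb P\Big\{\tau\|\nabla s^\star_\tau(X_\tau)\|\ge c\Big(\frac{\log d}{120H}\Big)^{H-2}\Big\}\ge1-e^{-cd^{1/3}}.$$

**Dependence on the number of states.** Take $p=1$ and $\delta=d^{-4}$. Theorem 1 gives $L(\delta)\le d^{o(1)}$ whenever $H=o(\log d/\log\log d)$. With $H=\lfloor(\log d)/(120e)\rfloor$, Theorem 2 gives a model with $L(\delta)\ge d^{1/400}$ for large $d$. Polynomial growth therefore begins at logarithmically many states, up to a factor $\log\log d$.

**Iteration complexity.** Suppose $\mathbb E\|X_0\|^2<T^{c_R}$ for a constant $c_R$. Theorem 1 of Jiao and Li (2024) concerns their randomized midpoint sampler, run with $2T$ score evaluations and their choice of rounds. It bounds the total variation distance to the early-stopped target by

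$$\frac{C\min\{d^{3/2},dL^{1/2},d^{1/2}L^{3/2}\}\log^4T}{T^{3/2}}+C\varepsilon_{\mathsf{score}}\log^{1/2}T .$$

Here $\varepsilon_{\mathsf{score}}^2$ is the averaged squared score error along the iterates, as in their Assumption 2. By our Theorem 1, for every fixed $H$ the first term is at most $\varepsilon$ with

$$T=\widetilde O(\kappa\,d^{1/3}\varepsilon^{-2/3}).$$

For scalar observations, the mixture bound would give only $\widetilde O(d\varepsilon^{-2/3})$.

### 3.3 Extension to graphical models

A *binary graphical model* on a graph with $d$ vertices is a target $X_0=(\mu_v\omega_v)_v$. Here $\mu_v\in\mathbb R$, and the law of $\omega\in\{0,1\}^d$ is proportional to a product of nonnegative functions of cliques. Vertices with $\mu_v=0$ are hidden.

**Theorem 3.** Let $\mathcal C$ be a minor-closed class of graphs.

(a) If $\mathcal C$ has bounded pathwidth, then every binary graphical model on a graph in $\mathcal C$ satisfies $L(\delta)\le(C_{\mathcal C}\log(d/\delta))^{C_{\mathcal C}}$, where $C_{\mathcal C}$ depends only on $\mathcal C$.

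(b) Otherwise, for all large $d$, some such model has $L(\delta)\ge d^{1/400}$ for every $\delta<1/2$.

*Proof.* A graph of pathwidth $w$ has a path decomposition whose bags have at most $w+1$ vertices and each introduce exactly one new vertex. Each bag separates the earlier vertices from the later ones. The configurations on the bags thus form a Markov chain with at most $2^{w+1}$ states, and Theorem 1 gives (a).

Graphs that exclude a fixed forest as a minor have bounded pathwidth (Robertson and Seymour, 1983). In case (b), $\mathcal C$ therefore contains every forest. The target in Appendix B is a binary graphical model on a forest with $d$ vertices. ∎

Bounded treewidth makes the score easy to compute, but by (b) it does not make the score smooth.

## 4 Analysis

This section proves Theorem 1. We set

$$N=\lceil N_0dH/\delta\rceil,\qquad \ell=\lceil C_0H\log N\rceil,\qquad\gamma=\ell^{-2},\qquad W=5\ell^3,\qquad\rho=N^{-20}.$$

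We first choose the universal constant $C_0$ large, and then choose $N_0$ large enough that, in particular, $\ell\le N^2$. The constants hidden in $\lesssim$ depend on neither choice.

### 4.1 Step 1: set up an induction on rank

Call $Y=U+Z$ a *regular model* if:

- $U$ is as in Assumption 1, has finite support, and has site complexity at most $\kappa$;
- all initial and transition probabilities are at least $1/N$.

We extend its chain by an independent uniform label $S_{n+1}$. The next two lemmas are proved in Appendix C.

**Lemma 2.** If $L_*\ge1$ and every regular model satisfies $\mathbb P\{\mathsf{sg}(U\mid Y)>L_*\}\le1/N$, then $L(\delta)\le\ell L_*$.

**Lemma 3.** In a regular model, $\mathbb P\{\mathsf{sg}(U_i\mid Y_{<j})>C(\kappa+x)\}\le e^{-x}$ for all $i<j$ and $x\ge0$.

Regular models have two properties that we use repeatedly.

- **(M)** Given $S_j$, the variables at sites before $j$ are independent of those at sites from $j$ onward.
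- **(P)** Given all variables at sites before $j$, each value of $S_j$ has probability at least $1/N$.

For $i\le j\le n+1$, define the backward kernel

$$P_{i,j}(s,r)=\mathbb P(S_i=r\mid S_j=s,Y_{<j}).$$

By (M), $P_{i,j}=P_{m,j}P_{i,m}$ for $i\le m\le j$. Let

$$\alpha_k(i,j)=\max_{|I|=k}\ \sum_{|I'|=k}\big|\det P_{i,j}[I,I']\big|\quad(1\le k\le H),\qquad\alpha_{H+1}=0 .$$

Bounding determinants by permanents shows that the sum is at most the probability that independent draws from the rows in $I$ are distinct. Together with the Cauchy–Binet formula, this gives

$$\alpha_1=1,\qquad0\le\alpha_k\le1,\qquad\alpha_k(i,j)\le\alpha_k(i,m)\,\alpha_k(m,j).\tag{3}$$

By multilinearity, if two stochastic matrices differ entrywise by at most $x$, their values of $\alpha_k$ differ by at most $H^2x$.

An interval of sites $[i,j)$ is *$k$-rigid* if it has at most one site or if $\alpha_k(i,j)\ge1-\gamma$. By (3), rigidity passes to subintervals.

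**Proposition 1.** For $1\le k\le H+1$, put

$$L_k=\kappa\,\ell^{22(H+1-k)+2},\qquad\delta_k=N^{50(H+1-k)}e^{-\ell/2}.$$

In every regular model, with probability at least $1-\delta_k$, all $k$-rigid intervals $[i,j)$ satisfy $\mathsf{sg}(U_{[i,j)}\mid Y_{<j})\le L_k$.

Every interval is $1$-rigid, and $\delta_1\le1/N$. Proposition 1 and Lemma 2 therefore give $L(\delta)\le\kappa\ell^{22H+3}$, which proves Theorem 1.

The case $k=H+1$ follows from Lemma 3 with $x=\ell$ and a union bound. From now on, fix $k\le H$, assume the proposition for $k+1$, and write

$$\alpha=\alpha_{k+1},\qquad K=\ell^5L_{k+1},\qquad\eta=\frac1{\ell^{10}K}.$$

We will cut a $k$-rigid interval into pieces that the induction hypothesis controls. The influence of a piece on distant labels will be charged to the decrease of a supermartingale. Since the supermartingale is bounded below, the total charge is small however many pieces there are.

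### 4.2 Step 2: construct the auxiliary window

**Short intervals.** For an interval $J\subset[1,j)$, define

$$\mathsf{osc}_j(J)=\max_{s,s'}\big\|\mathbb E[U_J\mid S_j=s,Y_{<j}]-\mathbb E[U_J\mid S_j=s',Y_{<j}]\big\|.$$

By (M), this is nonincreasing in $j$. Let $\Xi$ be the maximum of $(\mathsf{sg}(U_{[i,j)}\mid Y_{<j})-L_{k+1})_+$ over all $(k+1)$-rigid intervals.

Call $J$ *short* if it is a disjoint union of at most $2W$ intervals that are $(k+1)$-rigid. For short $J\subset[1,j)$ and every $s$, we have

$$\max\big\{\mathsf{sg}(U_J\mid Y_{<j}),\ \mathsf{sg}(U_J\mid S_j=s,Y_{<j}),\ \mathsf{osc}_j(J)^2\big\}\le\tfrac K2(1+\Xi).\tag{4}$$

To see this, consider one rigid part $[i_1,j_1)$. By (M), its law under either conditioning is a mixture of its laws given $(S_{j_1}=r,Y_{<j_1})$. By (P), each of these is at most $N$ times its law given $Y_{<j_1}$. Lemma 1(a,b) now bounds the left side of (4) by $CW\ell(L_{k+1}+\Xi)$, which suffices.

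The variable $\Xi$ vanishes outside an event of probability $\delta_{k+1}$, and it is at most $\sum_{i<j}\mathsf{sg}(U_i\mid Y_{<j})$. Integrating the tail in Lemma 3 gives

$$\mathbb E\,\Xi\le Cn^2\big((\kappa+\ell)\delta_{k+1}+e^{-\ell}\big)\le N^5\delta_{k+1}.\tag{5}$$

**Pieces.** For $i\le n$, let

$$\mathsf{next}(i)=\min\{j>i:\ \alpha(i,j)<1-\gamma\},$$

and put $\mathsf{next}(n+1)=n+1$. The minimum exists because $P_{i,n+1}$ has rank one. By (3), the map $\mathsf{next}$ is nondecreasing.

Write $i'=\mathsf{next}(i)$, and let $i''$ be the $W$-th iterate of $\mathsf{next}$ at $i$. Both are stopping times for the filtration generated by $Y_{<j}$. The *piece* $[i,i')$ consists of a $(k+1)$-rigid interval and one further site, so $[i,i'')$ is short.

**Auxiliary observations.** The endpoint $i''$ depends on $Y$, which prevents us from integrating by parts in $Y$. We therefore choose a substitute endpoint from slightly noisier data.

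Realize $Y_r=V_r(1)$, where $V_r(t)=tU_r+B_r(t)$ for independent Brownian motions $B_r$. Fix $i\le n$ and put

$$Y^t_r=Y_r\quad(r<i),\qquad Y_r^t=V_r(t)/\sqrt t\quad(r\ge i),\qquad |t-1|\le\eta .$$

Each $Y^t$ is a regular model, with signal $\sqrt t\,U_r$ at the sites $r\ge i$. A superscript $t$ indicates quantities computed from this model. Define

$$r_0=i,\qquad r_{w+1}=\min\{j>r_w:\ \alpha^{1-\eta}(r_w,j)<1-\gamma/2\},\qquad\theta=r_W,$$

where the sequence stays at $n+1$ once it arrives there. A quantity with a random index means the quantity defined for a deterministic index, evaluated at the random one.

The following lemma, proved in Appendix A.1, shows that $\theta$ is a good substitute.

**Lemma 4.** There is an event $\mathcal E_i$ with $\mathbb P(\mathcal E_i^{\rm c})\le N^{26}\delta_{k+1}$ on which:

(a) $\Xi=0$ and $\int_{1-\eta}^{1+\eta}\big(\mathsf{sg}(U_{[i,\theta)}\mid Y^t_{<\theta})-K\big)_+\,\mathrm dt\le\rho$;

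(b) $\theta\le i''$;

(c) if $i''\le n$, then $i'\le\theta$ and $\alpha(i',\theta)\le e^{-\ell}$.

### 4.3 Step 3: control the influence of one piece

Fix a starting site $a$ and a partition $C_1,\dots,C_k$ of $[H]$. For $j\ge a$ and $u\in[k]$, let

$$\beta_j^u(s)=\sum_{r\in C_u}P_{a,j}(s,r).$$

Call $j$ *separated* if $\max_s\beta^u_j(s)\ge0.9$ for every $u$. Since $\beta^u_j=P_{i,j}\beta^u_i$, separation of $j$ implies separation of every $i\in[a,j]$. Define

$$f(x)=\sqrt{(x-0.8)_+^2+N^{-2}},\qquad F_j^u=f(\beta_j^u(S_j)),\qquad\Phi^u_j=\mathbb E[(F_j^u)^2\mid Y_{<j}].$$

Then $N^{-2}\le\Phi_j^u\le1$. Convexity of $f$ gives $\mathbb E[F^u_i\mid S_j,Y_{<j}]\ge F^u_j$ for $a\le i\le j$. Expanding the square yields

$$0\le\mathbb E[(F_i^u-F_j^u)^2\mid Y_{<j}]\le\mathbb E[(F_i^u)^2\mid Y_{<j}]-\Phi^u_j.\tag{6}$$

In particular, $\Phi_j^u$ and $\sqrt{\Phi_j^u}$ are supermartingales.

For $a\le i\le n$, define the cost of the piece $[i,i')$ and the expected decrease by

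$$c_i=\min\Big\{\frac{\mathsf{osc}_{i''}([i,i'))^2}{K},1\Big\}\,\mathbf 1\{i''\le n,\ i''\text{ is separated}\},\qquad\Delta_i^u=1-\mathbb E\Big[\sqrt{\Phi^u_{i''}/\Phi^u_i}\ \Big|\ Y_{<i}\Big].$$

To compare them, introduce $\psi^u=(F_i^u)^2/\Phi_i^u\in[0,N^2]$ and

$$R^u=\mathbb E[\psi^u\mid Y_{<\theta}],\qquad Q^u=\frac{\Phi^u_\theta}{\Phi^u_i},\qquad G^u=\mathsf{Cov}(U_{[i,\theta)},\psi^u\mid Y_{<\theta}),\qquad\Gamma^u=1+R^u-2\sqrt{Q^u}.$$

By (6), $Q^u\le R^u$. Hence

$$\Gamma^u=(1-\sqrt{Q^u})^2+(R^u-Q^u)\ge(1-\sqrt{R^u})^2.\tag{7}$$

The next two lemmas are proved in Appendices A.2 and A.3. The first is a reverse Poincaré inequality for posterior means.

**Lemma 5.** Let $(\xi,\psi)$ be finitely supported in $\mathbb R^m\times[0,N^2]$, with $m\le N$. Put $V(t)=t\xi+B(t)$, $R_t=\mathbb E[\psi\mid V(t)]$ and $G_t=\mathsf{Cov}(\xi,\psi\mid V(t))$. Suppose that, with probability at least $1-\rho$,

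$$\int_0^{2\eta}\Big(\mathsf{sg}(\xi\mid V(t))-\frac1{\eta\ell^3}\Big)_+\mathrm dt\le\rho .$$

Then

$$\mathbb E\min\{\eta\|G_\eta\|^2,1\}\lesssim\ell\,\big(\mathbb E(\sqrt{R_\eta}-1)^2+N^{-1}\big).$$

**Lemma 6.** On $\mathcal E_i$,

$$c_i\lesssim\sum_{u=1}^k\Big(\min\{\|G^u\|^2/K,1\}+\ell\,\Gamma^u+\ell/N\Big).$$

Let $\mathcal G=\sigma(\theta,Y^{1-\eta}_{<\theta})$. The event $\{\theta=j\}$ is determined by $Y^{1-\eta}_{<j}$. Given $\mathcal G$, the increments $V_r(1-\eta+t)-V_r(1-\eta)$ for $i\le r<\theta$ are therefore a fresh Gaussian observation of $\xi=U_{[i,\theta)}$. The posterior at time $t$ is the posterior given $Y^{1-\eta+t}_{<\theta}$.

By Lemma 4(a), Lemma 5 applies under this conditional law whenever $\mathbb P(\mathcal E_i^{\rm c}\mid\mathcal G)\le\rho$. Using (7), we obtain in all cases

$$\mathbb E\big[\min\{\eta\|G^u\|^2,1\}\mid\mathcal G\big]\lesssim\ell\big(\mathbb E[\Gamma^u\mid\mathcal G]+N^{-1}\big)+\rho^{-1}\mathbb P(\mathcal E_i^{\rm c}\mid\mathcal G).\tag{8}$$

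Next, enlarge the filtration at time $j$ by the bridges $(V_r(t)-tV_r(1))_{t\le1}$ for $r<j$. These are independent of $(S,U,Y)$, so martingales and supermartingales are preserved, and $\theta$ becomes a stopping time. Optional stopping gives

$$\mathbb E[R^u\mid Y_{<i}]=1,\qquad\mathbb E\big[\sqrt{\Phi^u_\theta}\mid Y_{<i}\big]\ge\mathbb E\big[\sqrt{\Phi^u_{\max(\theta,i'')}}\mid Y_{<i}\big].$$

Lemma 4(b) and the bounds $N^{-2}\le\Phi^u\le1$ now imply

$$\mathbb E[\Gamma^u\mid Y_{<i}]\le2\Delta_i^u+2N\,\mathbb P(\mathcal E_i^{\rm c}\mid Y_{<i}).$$

Combining this with (8), Lemma 6 and $1/K=\ell^{10}\eta$, we conclude that

$$\mathbb E[c_i\mid Y_{<i}]\lesssim\ell^{11}\sum_{u=1}^k\Big(\Delta_i^u+N^{-1}+N^{20}\,\mathbb P(\mathcal E_i^{\rm c}\mid Y_{<i})\Big).\tag{9}$$

### 4.4 Step 4: putting everything together

**Summing the costs.** By Markov's inequality, outside an event of probability at most $N^{49}\delta_{k+1}$,

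$$\Xi=0\qquad\text{and}\qquad\mathbb P(\mathcal E_i^{\rm c}\mid Y_{<i})\le N^{-21}\ \text{ for every }i.\tag{10}$$

This event depends on neither $a$ nor the partition.

Put $t_0=a$, $t_{l+1}=\mathsf{next}(t_l)$ and $c_{n+1}=\Delta^u_{n+1}=0$. Let $l$ range over one residue class modulo $W$. The product

$$\prod_l\frac{\sqrt{\Phi^u_{t_{l+W}}/\Phi^u_{t_l}}}{1-\Delta^u_{t_l}}$$

has mean one, and its numerator telescopes to a number at least $1/N$. Thus $\mathbb E\exp(\sum_l\Delta^u_{t_l})\le N$.

Also, $c_{t_l}\in[0,1]$ is determined by $Y_{<t_{l+W}}$. Since $e^x\le1+2x$ on $[0,1]$,

$$\mathbb E\exp\Big(\sum_l\big(c_{t_l}-2\,\mathbb E[c_{t_l}\mid Y_{<t_l}]\big)\Big)\le1 .$$

Each of the inequalities

$$\sum_l\Delta^u_{t_l}\le2\ell,\qquad\sum_lc_{t_l}\le\ell+2\sum_l\mathbb E[c_{t_l}\mid Y_{<t_l}]$$

therefore fails with probability at most $e^{-\ell}$. A union bound over $a$, the partition, the residue class and $u$ costs at most $nH^HW(H+1)e^{-\ell}\le e^{-\ell/2}$.

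At most $n\le N$ of the $t_l$ lie in $[1,n]$. By (9) and (10), with probability at least $1-\delta_k$, we have $\Xi=0$ and

$$\sum_{l\ge0}c_{t_l}\lesssim WH\ell^{12}\lesssim\ell^{16}\tag{11}$$

for every $a$ and every partition. We work on this event.

**Choosing the partition.** Let $[a,b)$ be $k$-rigid. Single sites are covered by $\Xi=0$, so assume $\alpha_k(a,b)\ge1-\gamma$.

There are then rows $x_1,\dots,x_k$ of $P_{a,b}$ from which independent draws are distinct with probability at least $1-\gamma$. Hence $x_u(r)x_v(r)\le\gamma$ for $u\ne v$. Put $r$ into $C_u$ for an index $u$ that maximizes $x_u(r)$. Outside $C_u$ we have $x_u(r)\le\sqrt\gamma=1/\ell$, so $x_u(C_u)\ge1-H/\ell\ge0.9$. For this partition, every index in $[a,b]$ is separated.

**Bounding the posterior.** Condition on $Y_{<b}$. For each $l$ with $t_{l+W}<b$, put

$$J_l=[t_l,t_{l+1}),\qquad g_l=\mathbb E[U_{J_l}\mid S_{t_{l+W}},Y_{<t_{l+W}}],\qquad D_l=U_{J_l}-g_l .$$

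There are three contributions.

- The part of $[a,b)$ outside these pieces is short. Its sub-Gaussian constant is at most $K$ by (4).
- The range of $g_l$ has squared diameter $\mathsf{osc}_{t_{l+W}}(J_l)^2$, which equals $Kc_{t_l}$ by (4). Hoeffding's lemma, Lemma 1(a) and (11) give $\mathsf{sg}((g_l)_l)\lesssim\ell^{16}K$.
- Given $(S,U)_{\ge t_{l+W}}$, the vector $D_l$ is centered and has sub-Gaussian constant at most $K$, by (M) and (4). This conditioning determines $D_m$ for all $m\ge l+W$. Integrating in increasing order of $l$ shows that the concatenation over one residue class has constant at most $K$. Hence $\mathsf{sg}((D_l)_l)\le WK$.

By Lemma 1(a),

$$\mathsf{sg}(U_{[a,b)}\mid Y_{<b})\le C\ell^{16}K\le\ell^{17}K=L_k .$$

This completes the induction and the proof of Theorem 1. ∎

## 5 Discussion

A bounded number of hidden states keeps the score smooth at typical points at every noise level, even when the chain never forgets its past. The worst-case cost is exponential in the number of states.

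Several questions remain. The exponents $H-2$ and $25H$ agree only up to a constant factor, and the constants make the bounds asymptotic in nature. The construction for Theorem 2 uses position-dependent transitions, and we have not determined the worst case among time-homogeneous chains. Finally, Theorems 2 and 3(b) bound $L$ from below. They do not bound the number of score evaluations that an arbitrary sampler needs.

## Appendix A. Proof of key lemmas in Theorem 1

### A.1 Proof of Lemma 4

Fix $i\le j<j_1\le n+1$ and states $s,r$, and put $M_t=P^t_{j,j_1}(s,r)$. Under $\mathbb P(\cdot\mid S_{j_1}=s)$, equation (1) shows that $M$ is a continuous martingale with

$$\frac{\mathrm d\langle M\rangle_t}{\mathrm dt}=\big\|\mathsf{Cov}(U_{[i,j_1)},\mathbf 1\{S_j=r\}\mid S_{j_1}=s,Y^t_{<j_1})\big\|^2\le\mathsf{sg}(U_{[i,j_1)}\mid S_{j_1}=s,Y^t_{<j_1}).\tag{12}$$

Call this entry *exceptional* if, at some $t\in[1-\eta,1+\eta]$,

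$$|M_t-M_{1-\eta}|\ge\ell^{-4}\qquad\text{and}\qquad\langle M\rangle_t-\langle M\rangle_{1-\eta}\le3\ell^{-10}.$$

By (2), this has conditional probability at most $2e^{-\ell}$. The event involves only observations at sites before $j_1$. By (P), its unconditional probability is at most $2Ne^{-\ell}$.

Let $\mathcal E_i$ be the event that no entry is exceptional, that $\Xi=0$, and that $\int_{1-\eta}^{1+\eta}\Xi^t\,\mathrm dt\le\eta\rho$. Applying (5) to each $Y^t$ and using Markov's inequality, we get

$$\mathbb P(\mathcal E_i^{\rm c})\le2N^3e^{-\ell}+\delta_{k+1}+2N^{25}\delta_{k+1}\le N^{26}\delta_{k+1}.$$

Work on $\mathcal E_i$. Suppose there is a first time at which an entry with $j_1\le\theta$ has moved by $\ell^{-4}$. Until then, every value of $\alpha^t$ within the window has moved by at most $H^2\ell^{-4}\le\gamma/8$. The intervals $[r_w,r_{w+1}-1)$ therefore remain $(k+1)$-rigid, and $[i,\theta)$ remains short.

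Apply (4) to $Y^t$. Since $t\ge1/2$, the right side of (12) is at most $K(1+\Xi^t)$ up to that first time. The accumulated quadratic variation is then at most $3\eta K=3\ell^{-10}$. So the entry is exceptional, a contradiction.

Consequently the values of $\alpha^t$ within the window move by at most $\gamma/8$ throughout, and the window is always short. The integral in (a) is thus at most $K\eta\rho\le\rho$.

At $t=1$, each nonempty interval $[r_w,r_{w+1}-1)$ has $\alpha\ge1-5\gamma/8$. Hence $\mathsf{next}(r_w)\ge r_{w+1}$, and monotonicity of $\mathsf{next}$ gives (b).

If $i''\le n$, then $\theta\le n$, and $\alpha(r_w,r_{w+1})\le1-3\gamma/8$ for all $w<W$. Since $(1-3\gamma/8)^4<1-\gamma$, we have $i'\le r_4\le\theta$. Finally, $\alpha(i',\theta)\le(1-3\gamma/8)^{W-4}\le e^{-\ell}$, which is (c). ∎

### A.2 Proof of Lemma 5

By scaling, assume $\eta=1$. Put

$$\Sigma_t=\mathsf{Cov}(\xi\mid V(t)),\qquad h(t)=N^{-1}+\mathbb E(R_t-1)^2,\qquad D(t)=\mathbb E\|G_t\|^2 .$$

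Then $N^{-1}\le h\le2N^4$, and (1) gives $h'=D$.

*1. A differential inequality.* View $R_t$ as a function of $V(t)$, so that $G_t=\nabla R_t$. Its spatial derivatives are bounded because the support is finite. This justifies the calculations below.

Applying (1) to $\xi\psi$, $\xi$ and $\psi$, and using Itô's product rule, gives $\mathrm dG_t=\nabla^2R_t\,\mathrm d\overline B-\Sigma_tG_t\,\mathrm dt$. Thus

$$D'=\mathbb E\|\nabla^2R_t\|_F^2-2\,\mathbb E[G_t^\top\Sigma_tG_t].$$

The density $p_t$ of $V(t)$ satisfies $-\nabla^2\log p_t=I/t-\Sigma_t$. Let $\mathcal L=\Delta+\nabla\log p_t\cdot\nabla$. Integration by parts and Bochner's formula give

$$D=-\mathbb E[(R_t-1)\mathcal LR_t],\qquad\mathbb E(\mathcal LR_t)^2=\mathbb E\|\nabla^2R_t\|_F^2+\mathbb E[G_t^\top(I/t-\Sigma_t)G_t].$$

By Cauchy–Schwarz, for $1\le t\le2$,

$$D^2\le h\,\big(D'+D/t+\mathbb E[G_t^\top\Sigma_tG_t]\big)\le h\,(D'+2D+\mathsf{err}),\tag{13}$$

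where $\mathsf{err}(t)=\mathbb E\big[\|\Sigma_t\|\,\|G_t\|^2\,\mathbf 1\{\|\Sigma_t\|>1\}\big]$.

*2. The error term.* We have $\|G_t\|^2\le N^4\|\Sigma_t\|$ and $\|\Sigma_t\|\le\mathbb E[\|B(t)/t\|^2\mid V(t)]$. The latter gives $\mathbb E\|\Sigma_t\|^4\le105N^4$ for $t\ge1$. The hypothesis gives $\int_1^2\mathbb P\{\|\Sigma_t\|>1\}\,\mathrm dt\le3\rho$. Therefore

$$\int_1^2\mathsf{err}(t)\,\mathrm dt\le N^4\sqrt{315N^4\rho}\le N^{-1}.$$

*3. Comparing $D(1)$ with $h(1)$.* If $D(1)\le20/N$, then $D(1)\le20h(1)$.

Otherwise, (13) gives $D'\ge-2D-\mathsf{err}$, so $D\ge e^{-2}D(1)-N^{-1}\ge N^{-1}$ on $[1,2]$. Using (13) again,

$$(\log(D/h))'\ge-2-\mathsf{err}/D .$$

It follows that $(\log h)'=D/h\ge e^{-3}D(1)/h(1)$ on $[1,2]$. Since $h(2)/h(1)\le2N^5$, in both cases

$$D(1)\lesssim\ell\,h(1).\tag{14}$$

*4. Bounding $h(1)$.* Let $M_t=\int_0^t\mathrm dR_s/(1+R_s)$. Lemma 1(c) gives $\|G_t\|^2\lesssim\ell\,\mathsf{sg}(\xi\mid V(t))(1+R_t)^2$. Hence $\langle M\rangle_1\lesssim\ell^{-2}$ with probability at least $1-\rho$. By (2), with probability at least $1-2\rho$,

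$$\frac{1+R_1}{1+R_0}=e^{M_1-\langle M\rangle_1/2}\in[1/2,2].$$

If $R_0>5$, then $R_1>2$ with probability at least $1/2$, and the lemma is trivial. If $R_0\le5$, then $R_1\le11$ with probability at least $1-2\rho$. In that case

$$h(1)\lesssim N^{-1}+\mathbb E(\sqrt{R_1}-1)^2+N^4\rho,$$

and (14) completes the proof. ∎

### A.3 Proof of Lemma 6

We may assume that $i''\le n$ and that $i''$ is separated. By Lemma 4, $\theta$ is separated, $i'\le\theta$, and $\alpha(i',\theta)\le e^{-\ell}$. Put $J=[i,i')$. For a row vector $x$ and a function $g$ on $[H]$, write $x(g)=\sum_rx(r)g(r)$.

*1. Constructing $k$ representative rows.* Define the probability vectors

$$\omega^u(s)=\frac{\mathbb P(S_\theta=s\mid Y_{<\theta})\,f(\beta^u_\theta(s))^2}{\Phi^u_\theta},\qquad x^u=\omega^uP_{i',\theta}.$$

Separation and (P) give $\Phi_\theta^u\ge0.01/N$. So $\omega^u$ gives mass at most $100/N$ to $\{\beta^u_\theta<0.8\}$.

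The matrix $A_{uv}=\omega^u(\beta^v_\theta)=x^u(\beta^v_{i'})$ is therefore stochastic, with diagonal entries at least $3/4$. Thus $\|I-A\|_{\infty\to\infty}\le1/2$, which implies $\|A^{-1}\|_{\infty\to\infty}\le2$ and $|\det A|\ge2^{-k}$.

*2. Every row is close to their span.* Let $x$ be a row of $P_{i',\theta}$. Choose the row vector $\lambda$ with $\lambda A=(x(\beta^v_{i'}))_v$. Then $\|\lambda\|_1\le2$, and $z=x-\sum_u\lambda_ux^u$ satisfies $z(\beta^v_{i'})=0$ for all $v$.

Consider the $(k+1)\times H$ matrix with rows $z,x^1,\dots,x^k$. By multilinearity, the absolute values of its minors of order $k+1$ sum to at most $\alpha(i',\theta)$. (There are no such minors when $k=H$.)

Multiply it by the matrix with columns $\mathrm{sign}(z),\beta^1_{i'},\dots,\beta^k_{i'}$, whose rows have $\ell_1$-norm at most $2$. The product has determinant $\|z\|_1\det A$. Cauchy–Binet gives $\|z\|_1|\det A|\le2^{k+1}e^{-\ell}$, so $\|z\|_1\le1/N$.

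Now put

$$g(r)=\mathbb E[U_J\mid S_{i'}=r,Y_{<i'}]-\mathbb E[U_J\mid Y_{<\theta}].$$

By (M) and (4), $\|g(r)\|\le\mathsf{osc}_{i'}(J)\le\sqrt K$. For the row $x=P_{i',\theta}(s,\cdot)$, we have $x(g)=\mathbb E[U_J\mid S_\theta=s,Y_{<\theta}]-\mathbb E[U_J\mid Y_{<\theta}]$. Therefore

$$\mathsf{osc}_{i''}(J)\le\mathsf{osc}_\theta(J)\le4\max_u\|x^u(g)\|+2\sqrt K/N.\tag{15}$$

*3. Bounding the representatives.* If $Q^u<1/2$ or $R^u>2$ for some $u$, then (7) gives $\Gamma^u\gtrsim1\ge c_i$, and we are done.

Otherwise, put $\zeta=((F^u_\theta)^2-(F^u_i)^2)/\Phi^u_i$. The definitions give

$$Q^u\,x^u(g)=\mathsf{Cov}(U_J,\psi^u\mid Y_{<\theta})+\mathsf{Cov}(U_J,\zeta\mid Y_{<\theta}).$$

The first term is a subvector of $G^u$. For the second, $|\zeta|\le N^2$, and (6) with Cauchy–Schwarz gives

$$\mathbb E[|\zeta|\mid Y_{<\theta}]\le2\sqrt{R^u(R^u-Q^u)}\lesssim\sqrt{\Gamma^u}.$$

By Lemma 1(c) and (4), $\|x^u(g)\|^2\lesssim\|G^u\|^2+K\ell(\Gamma^u+N^{-2})$. Substituting this into (15) and using $c_i\le1$ proves the lemma. ∎

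## Appendix B. Proof of Theorem 2

We use a sparse broadcast process on a tree. Each level costs one state and multiplies the sensitivity by a logarithmic factor. Related threshold phenomena occur in asymmetric reconstruction on trees (Mossel, 2001) and in diffusion on hierarchical data (Sclocchi et al., 2025).

**Construction.** Put

$$r=H-2,\qquad b=\frac{\log d}{60r}\ge2,\qquad q=\tfrac12e^{-8b}.$$

Take a tree with leaves at level $0$ and root at level $r$. Each vertex at level $j+1$ has $M_j$ children, where $M_j$ is specified below.

The root is active with probability $1/2$. Each child of an active vertex is independently active with probability $q$, and children of inactive vertices are inactive. A leaf emits $U_i=\sqrt b$ if it is active and $U_i=0$ otherwise.

Read the leaves from left to right, and let $S_i$ count the active vertices on the path from the root to leaf $i$. The active vertices form an initial segment of this path, so $S_i$ determines the activity of every vertex on it. Hence $(S_i)$ is a Markov chain with $r+2=H$ states, and $U_i$ is a function of $S_i$.

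**Moments of the likelihood ratios.** Observe $Y=U+Z$, and let $\mathbb E_0$ denote expectation under pure noise. Let $\Lambda_j$ be the likelihood ratio, active against inactive, of the observations below a vertex at level $j$. Then

$$\Lambda_0(y)=e^{\sqrt b\,y-b/2},\qquad\Lambda_{j+1}=\prod_{m=1}^{M_j}\big(1-q+q\Lambda_j^{(m)}\big),$$

and the factors are independent under $\mathbb E_0$. Define

$$v_j=\mathbb E_0\Lambda_j^2-1,\qquad z_j=\mathbb E_0\Lambda_j^3,\qquad g_j=\mathbb E_0\|\nabla\Lambda_j\|^2,\qquad w_j=\frac{\mathbb E_0[\Lambda_j\|\nabla\Lambda_j\|^2]}{g_j}.$$

Set $b_j=b$ for $j<r$ and $b_r=1$. Choose $M_j=\lceil b_{j+1}/x_j\rceil$, where $x_j=q^2v_j$. We claim that

$$v_j\ge1,\qquad z_j\le e^{8b_j},\qquad w_j\le2e^{8b_j}.\tag{16}$$

For $j=0$ this holds because $v_0=e^b-1$, $z_0=e^{3b}$, $g_0=be^b$ and $w_0=e^{2b}$.

Suppose it holds for some $j<r$. Then $qz_j\le1$ and $qw_j\le1$. Since $v_j\le z_j$, we get $x_j\le q\le1/2$ and $b_{j+1}\le M_jx_j\le2b_{j+1}$. One factor $\lambda=1+q(\Lambda_j-1)$ satisfies

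$$\mathbb E_0\lambda^2=1+x_j,\qquad\mathbb E_0\lambda^3\le1+3x_j+q^3z_j\le1+4x_j .$$

Independence now gives

$$v_{j+1}=(1+x_j)^{M_j}-1\ge1,\qquad z_{j+1}\le e^{4M_jx_j}\le e^{8b_{j+1}},$$

$$w_{j+1}=(1-q+qw_j)\Big(\frac{\mathbb E_0\lambda^3}{\mathbb E_0\lambda^2}\Big)^{M_j-1}\le2e^{8b_{j+1}}.$$

This proves (16). Moreover, $g_{j+1}=M_jq^2g_j(1+x_j)^{M_j-1}$, so

$$\frac{g_{j+1}}{v_{j+1}}\ge\frac{M_jx_j}{1+x_j}\cdot\frac{g_j}{v_j}\ge\frac{b_{j+1}}2\cdot\frac{g_j}{v_j}.$$

Since $g_0/v_0\ge b$ and $v_r\ge1$, we obtain $g_r\ge(b/2)^r$.

**Posterior covariance.** The posterior probability that the root is active is $\pi=\Lambda_r/(1+\Lambda_r)$. The posterior mean of $U$ is $\nabla\log\Lambda_r$ given an active root, and $0$ given an inactive root. By the law of total covariance, $\Sigma=\mathsf{Cov}(U\mid Y)$ satisfies $\|\Sigma\|\ge\pi(1-\pi)\|\nabla\log\Lambda_r\|^2$.

The density of $Y$ relative to pure noise is $(1+\Lambda_r)/2$. Jensen's inequality for the convex function $1/(x(1+x))$, under the weight $\|\nabla\Lambda_r\|^2/g_r$, gives

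$$\mathbb E\|\Sigma\|\ge\mathbb E_0\frac{\|\nabla\Lambda_r\|^2}{2\Lambda_r(1+\Lambda_r)}\ge\frac{g_r}{2w_r(1+w_r)}\ge2c_1(b/2)^r .$$

Here $c_1>0$ is universal, because $w_r\le2e^8$.

We have $2\le M_j\le2b/q^2\le e^{20b}$. The tree therefore has at most $d^{1/3}$ leaves and at most $2d^{1/3}$ vertices. In particular, $\|\Sigma\|\le bd^{1/3}$, and so

$$\mathbb P\{\|\Sigma\|\ge c_1(b/2)^r\}\ge\frac{c_1(b/2)^r}{bd^{1/3}}\ge\frac{c_1}{2d^{1/3}}.$$

**Amplification.** Concatenate $\lfloor d^{2/3}/2\rfloor$ independent copies and pad with zeros to length $d$. This is still an $H$-state model. It is also a binary graphical model on a forest with $d$ vertices, since the internal vertices can be assigned to the zero coordinates.

Its posterior covariance $\Sigma$ is block diagonal with independent blocks. Thus $\|\Sigma\|\ge c_1(b/2)^r$ with probability at least $1-e^{-cd^{1/3}}$.

Finally, take $X_0=\sqrt{\tau/(1-\tau)}\,U$. Then $X_\tau=\sqrt\tau\,Y$ and $\tau\nabla s_\tau^\star(X_\tau)=\Sigma-I$. The padding gives $\Sigma$ a zero eigenvalue, so $\|\Sigma-I\|\ge\max\{1,\|\Sigma\|-1\}\ge\|\Sigma\|/2$. Since $b/2\ge(\log d)/(120H)$, the theorem follows. ∎

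## Appendix C. Proof of auxiliary lemmas

We use the standard fact that $\mathbb E e^{\zeta^2/x}\le e$ implies $\mathsf{sg}(\zeta)+(\mathbb E\zeta)^2\lesssim x$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). By Jensen's inequality, for $\lambda\ge1$,

$$\mathbb E e^{\zeta^2/x}\le e^\lambda\quad\Longrightarrow\quad\mathsf{sg}(\zeta)+(\mathbb E\zeta)^2\lesssim\lambda x.\tag{17}$$

### C.1 Proof of Lemma 1

(a) By Hölder's inequality, $\sqrt{\mathsf{sg}}$ is a seminorm on scalar variables. Apply this to linear forms and use Cauchy–Schwarz.

(b) Let $K=\mathsf{sg}(\xi)$. For a unit vector $v$, we have $\mathbb E\exp\big((v\cdot(\xi-\mathbb E\xi))^2/(4K)\big)\le\sqrt2$. Under the law of $\xi'$, the same integrand has mean at most $\sqrt2A$. Apply (17).

(c) For a unit vector $v$, split according to whether $|v\cdot(\xi-\mathbb E\xi)|\le\sqrt{K\ell}$. This event contributes at most $\sqrt{K\ell}\,\mathbb E|\zeta|$. By Cauchy–Schwarz, its complement contributes at most $N^2\sqrt{2K}\,e^{-\ell/4}\le\sqrt K/N$.

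(d) Put $m(y)=\mathbb E[U\mid Y=y]$ and $\Psi(v)=\log\mathbb E[e^{v\cdot(U-m(y))}\mid Y=y]$. Then $\Psi$ is convex, $0\le\Psi(v)\le K\|v\|^2/2$, and $\nabla\Psi(v)=m(y+v)-m(y)$. For $\|w\|=\|v\|$,

$$w\cdot\nabla\Psi(v)\le\Psi(v+w)-\Psi(v)\le2K\|v\|^2 .$$

Hence $\|m(y+v)-m(y)\|\le2K\|v\|$. The claim follows from $\nabla\log p_Y(y)=m(y)-y$. ∎

### C.2 Proof of Lemma 2

Put $\varsigma^2=\tau+(1-\tau)\sigma^2$. Then $X_\tau/\varsigma$ has the law of $\sqrt{1-\tau}\,U/\varsigma+Z$. Since $\tau\le\varsigma^2$ and rescaling preserves $\kappa$, it suffices to treat $\nabla\log p_Y$ for $Y=U+Z$.

First suppose that $U$ has finite support. Replace each initial or transition probability $x$ by $(1-H/N)x+1/N$. The resulting model is regular; write $\widetilde p_Y$ for its observation density.

The original joint law is at most $(1-H/N)^{-n}\le2$ times the new one. The original posterior at $y$ is therefore at most $2\widetilde p_Y(y)/p_Y(y)$ times the new posterior. Under the original law, this factor exceeds $2N$ with probability at most $1/N$. Also under the original law, the new posterior has sub-Gaussian constant above $L_*$ with probability at most $2/N$. Lemma 1(b,d) gives the Lipschitz bound $CL_*\log N\le\ell L_*$ with probability at least $1-3/N\ge1-\delta$.

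For general $U$, apply finitely valued maps converging to the identity at each site. This preserves Assumption 1 and does not increase $\kappa$. The observation densities and their gradients converge pointwise, and the laws converge in total variation by Scheffé's lemma. The points at which the Lipschitz bound holds for infinitely many approximations therefore have probability at least $1-\delta$. At each such point the bound passes to the limit. ∎

### C.3 Proof of Lemma 3

Condition on the observations before $j$ other than $Y_i$. This only changes the prior of $U_i$, to weights $(w_u)$. Let $U_i'$ be a conditionally independent copy of $U_i$ given $Y_{<j}$.

Both $Y_i-U_i$ and $Y_i-U_i'$ are standard Gaussian. By Cauchy–Schwarz,

$$\mathbb E e^{\|U_i-U_i'\|^2/16}\le\mathbb E e^{\|Z_i\|^2/4}=2^{p/2}.$$

Write $\phi_u$ for the density of $\mathcal N(u,I_p)$. We also have

$$\mathbb P(U_i=u,U_i'=u')=\int\frac{w_u\phi_u\,w_{u'}\phi_{u'}}{\sum_vw_v\phi_v}\le\int\sqrt{w_u\phi_u\,w_{u'}\phi_{u'}}=\sqrt{w_uw_{u'}}\,e^{-\|u-u'\|^2/8}.$$

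So the same expectation is at most $(\sum_u\sqrt{w_u})^2\le|\mathrm{supp}\,U_i|$. Together, the two bounds show that it is at most $e^\kappa$.

By Markov's inequality, $\mathbb E[e^{\|U_i-U_i'\|^2/16}\mid Y_{<j}]\le e^{\kappa+x}$ with probability at least $1-e^{-x}$. Jensen's inequality lets us replace $U_i'$ by the posterior mean. Applying (17) in each direction proves the lemma. ∎
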